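# A sharp threshold for convergent resolvent methods and for solution sets of variational inclusions with relative $(A,\eta)$-maximal monotone operators in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when variational inclusions governed by relative $(A,\eta)$-maximal monotone operators can be solved by iteration without a contraction condition. Let $A$ be strongly monotone and Lipschitz continuous, and let $\eta$ be $t$-strongly monotone and $\tau$-Lipschitz continuous. If $\tau/t<2$, a relaxed resolvent algorithm with backtracking converges strongly for every solvable inclusion, and the solution set is a retract of the space. The same holds for systems with a single-valued Lipschitz coupling that is jointly relatively monotone. Both conclusions fail at $\tau/t=2$ in a separable infinite-dimensional Hilbert space. There, every closed subset of a closed subspace of infinite codimension is a solution set. Moreover, no deterministic method that accesses the operator, its resolvents and $\eta$ by evaluations converges, even weakly, for all uniquely solvable inclusions. No measurable randomized method does so with positive probability.

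**Keywords:** relative $(A,\eta)$-maximal monotone operator; system of variational inclusions; generalized resolvent operator; iterative algorithm; solution set; convergence criteria

## 1 Introduction

For a maximal monotone operator with a zero, the theorems of Minty [1], Browder [2] and Rockafellar [3] give a complete picture. The zeros form a closed convex set, and resolvent methods converge to one of them. Many authors have tried to carry this picture to larger classes. Huang and Fang [4] studied maximal $\eta$-monotone operators. Fang *et al.* [5] and Lan *et al.* [6] treated systems with $(H,\eta)$-monotone and $A$-monotone operators. Agarwal and Verma [7] introduced relative $(A,\eta)$-maximal monotone operators, and Xiong and Lan [8] used them in systems of $m$ inclusions.

The resolvent of such an operator is Lipschitz continuous, with a constant proportional to the ratio $\tau/t$ of the two constants of $\eta$. It need not be nonexpansive. The convergence theorems of [8], like those they extend, therefore impose inequalities on the data that turn the iteration into a contraction. This leaves open whether solvability alone suffices for some resolvent method to converge.

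On the other hand, proximal methods are known to converge under comonotonicity [9], weak Minty conditions [10], star monotonicity [12], and monotonicity with respect to a second operator that is built into the resolvent [11]. These results compare the iterates with a solution through a Fejér-type inequality. A general kernel $\eta$ gives no such inequality.

The purpose of this paper is to settle the question for the inclusion
$$0\in M(x), \tag{1.1}$$
where $M$ is relative $(A,\eta)$-maximal monotone on a Hilbert space $H$. We also treat the system
$$0\in F_i(x_1,\dots,x_m)+M_i\bigl(g_i(x_i)\bigr),\qquad i=1,\dots,m, \tag{1.2}$$
which is the single-valued coupling case of the system in [8]. The following example shows that the usual iteration is inadequate.

**Example 1.1** Identify $\mathbb R^2$ with $\mathbb C$. For $\mu>0$ and $\pi/2<\vartheta<\pi$, let $M(x)=\mu e^{i\vartheta}x$ and $\eta(x,y)=e^{i(\vartheta-\pi/2)}(x-y)$. Then $M$ is relative $(I,\eta)$-maximal monotone, and $\tau/t=1/\sin\vartheta$ can be arbitrarily close to $1$. Yet the iteration $x^{n+1}=(I+\lambda M)^{-1}x^n$ diverges from every $x^0\ne0$ when $\lambda\mu<-2\cos\vartheta$.

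We prove the following dichotomy, with $A$ strongly monotone and Lipschitz continuous.

* If $\tau/t<2$, Algorithm 3.1 converges strongly whenever (1.1) is solvable. The solution set is then the image of a retraction that is Hölder continuous on bounded sets (Theorem 3.1). This extends to (1.2) when the coupling is Lipschitz continuous and jointly relatively monotone (Theorem 3.2).
* If $\tau/t\ge2$ and $H$ is separable and infinite-dimensional, then, already for $A=I$, the solution set can be any closed subset of a closed subspace of infinite codimension (Theorem 4.1). In this case no method based on evaluations converges for all solvable problems, even when the solution is unique and has norm one (Theorem 5.1).

Several ideas have precedents. The angle condition to which we reduce $\eta$-monotonicity was used in $\mathbb R^n$ by Kovalev and Onninen [13]. The closest analogue of our threshold is in the theory of uniformly Lipschitzian mappings [14], where the sharp constant for the existence of fixed points was recently shown to be $\pi/2$ [15, 16]. Those proofs use a curve estimate, as does Lemma 3.2, but the inequality and the constant here are different. Hölder retractions obtained by iteration appear in [17]. The backtracking in Algorithm 3.1 is the finite injury device of computability theory. The surface in Lemma 4.1 is an envelope of horospheres in the sense of Epstein [18].

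## 2 Preliminaries

All Hilbert spaces are real. We identify a set-valued operator with its graph. For two pairs $(x,u)$ and $(x',u')$ we write $\Delta x=x-x'$ and $\Delta u=u-u'$.

**Definition 2.1** ([7, 8]) A map $\eta:H\times H\to H$ is *$t$-strongly monotone and $\tau$-Lipschitz continuous* if $t>0$ and
$$\langle\eta(x,y),x-y\rangle\ge t\|x-y\|^2,\qquad \|\eta(x,y)\|\le\tau\|x-y\|\qquad(x,y\in H).$$
An operator $M:H\to2^H$ is *relative $(A,\eta)$-maximal monotone* if $\langle \Delta u,\eta(Ax,Ax')\rangle\ge0$ for all $(x,u),(x',u')\in M$, and $(A+\lambda M)(H)=H$ for all $\lambda>0$. Its generalized resolvent is $R^{A,\eta}_{M,\lambda}=(A+\lambda M)^{-1}$.

A strongly monotone Lipschitz map $A$ is a bi-Lipschitz bijection, and $A^{-1}$ can be computed by a contraction iteration. The operator $N=M\circ A^{-1}$ is then *$\eta$-monotone*, that is, $\langle\Delta u,\eta(x,x')\rangle\ge0$ on $N$. Also $(I+\lambda N)^{-1}=A\circ R^{A,\eta}_{M,\lambda}$.

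**Lemma 2.1** *Let $k\ge1$ and $a,b\in H$. The following are equivalent:*

(i) $\langle a,b\rangle\ge-\sqrt{1-k^{-2}}\,\|a\|\|b\|$;

(ii) $\|a\|\le k\|a+\lambda b\|$ *for all* $\lambda>0$;

(iii) $\lambda\|b\|\le k\|a+\lambda b\|$ *for all* $\lambda>0$.

*They imply*
$$2\langle\lambda b,a+\lambda b\rangle\ge-(k-1)\|a+\lambda b\|^2\qquad(\lambda>0). \tag{2.1}$$

*Proof* If $\langle a,b\rangle\ge0$, all three hold. Otherwise $\min_{\lambda>0}\|a+\lambda b\|^2=\|a\|^2-\langle a,b\rangle^2/\|b\|^2$, so (i) and (ii) are equivalent. By symmetry, so are (i) and (iii). Inequality (2.1) says that $(k-1)\|a\|^2+2k\langle a,\lambda b\rangle+(k+1)\|\lambda b\|^2\ge0$, which follows from (i). □

**Definition 2.2** We write $N\in\mathcal S_k$ if $I+\lambda N$ is onto for all $\lambda>0$, and (i) holds with $a=\Delta x$, $b=\Delta u$ for any two pairs in $N$. We put $J_\lambda=(I+\lambda N)^{-1}$.

By Lemma 2.1, both $J_\lambda$ and $I-J_\lambda$ are single-valued and $k$-Lipschitz.

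**Lemma 2.2**

(a) *Let $N$ be $\eta$-monotone, let $k\ge\tau/t$, and let $I+\lambda N$ be onto for one $\lambda>0$. Then $N\in\mathcal S_k$. Each $J_\mu z$ can be computed to any prescribed accuracy from finitely many sufficiently accurate evaluations of $J_\lambda$.*

(b) *Let $F:H\to H$ belong to $\mathcal S_2$. Then $F$ is relative $(I,\eta)$-maximal monotone for a kernel $\eta$ with $t=1$ and $\tau=2$. The value $\eta(x,y)$ is a fixed Borel function of $x-y$ and $Fx-Fy$.*

*Proof* (a) For every $\mu>0$ we have
$$t\|\Delta x\|^2\le\langle\Delta x+\mu\Delta u,\eta(x,x')\rangle\le\tau\|\Delta x+\mu\Delta u\|\|\Delta x\|,$$
which gives (ii). The relation $z\in x+\mu N(x)$ is equivalent to
$$x=J_\lambda\bigl((\lambda/\mu)z+(1-\lambda/\mu)x\bigr).$$
The right side is a contraction in $x$ if $k|1-\lambda/\mu|<1$. Every $\mu$ is reached in finitely many such steps. Banach's iteration, with its error estimate, gives the last assertion.

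(b) Put $a=x-y$ and $b=Fx-Fy$. If $\langle a,b\rangle\ge0$, let $\eta(x,y)=a$. Otherwise let $a_0$ be the component of $a$ orthogonal to $b$. By (i), $\|a_0\|\ge\|a\|/2$. Let $\eta(x,y)=\|a\|^2a_0/\|a_0\|^2$. □

## 3 Iterative algorithm and convergence analysis

In this section $N\in\mathcal S_k$ with $1\le k<2$. Put
$$s=\frac{2-k}{12},\qquad q=\sqrt{1-4s^2},\qquad T_\lambda=I+s(J_\lambda-I).$$
Let $K_\varepsilon$ be the set of $x$ for which some $u\in N(x)$ has $\|u\|\le\varepsilon$. Define
$$\varphi(z)=\sup_{\varepsilon>0}\operatorname{dist}(z,K_\varepsilon),\qquad d_n(z)=\max_{\lambda\in\{1,\dots,n\}}\|z-J_\lambda z\|,\qquad d(z)=\sup_n d_n(z).$$
The function $\varphi$ will decrease along suitable steps, but it cannot be observed. The functions $d_n$ can be observed.

**Lemma 3.1** *We have $\|z-J_\lambda z\|\le k\varphi(z)$ for all $\lambda>0$, and $\varphi\le d\le k\varphi$. If $N^{-1}(0)\neq\emptyset$, then $\varphi$ and $d$ are finite and Lipschitz continuous, and they vanish exactly on $N^{-1}(0)$.*

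*Proof* For $(x,u)\in N$ we have $(I-J_\lambda)(x+\lambda u)=\lambda u$. Hence
$$\|z-J_\lambda z\|\le\lambda\|u\|+k\|z-x-\lambda u\|.$$
Letting $u\to0$ and $\|z-x\|\to\varphi(z)$ gives the first bound. If $d(z)<\infty$, then $J_nz\in K_{d(z)/n}$, so $\varphi(z)\le d(z)$. Finally, $\varphi\le\operatorname{dist}(\cdot,N^{-1}(0))$, and $J_1z=z$ means $0\in N(z)$. □

**Lemma 3.2** *Let $\varphi(z)<\infty$. Then*
$$\varphi(z+sp)\le q\,\varphi(z)$$
*for $p=J_\lambda z-z$ and all sufficiently large $\lambda$. The same holds for every weak cluster point $p$ of these vectors as $\lambda\to\infty$.*

*Proof* If $\varphi(z)=0$, then $p=0$. Otherwise, after a translation and a dilation, we may assume $z=0$ and $\varphi(0)=1$. Choose $(x_i,u_i)\in N$ with $u_i\to0$, $\|x_i\|\to1$ and $x_i\rightharpoonup w$. We claim that
$$\liminf_{\lambda\to\infty}\langle w,J_\lambda0\rangle\ge(2-k)\pi/8. \tag{3.1}$$
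The right side exceeds $4s$. So (3.1) and Lemma 3.1 show that each $p$ in the statement satisfies $\langle w,p\rangle\ge4s$ and $\|p\|\le2$. The lemma then follows from
$$\varphi(sp)^2\le\lim_i\|x_i-sp\|^2\le1-8s^2+4s^2=q^2.$$

To prove (3.1), fix $\rho\in(0,1)$ and $\theta_0\in(0,\pi/2)$. Choose $\varepsilon$ with $\operatorname{dist}(0,K_\varepsilon)\ge\rho$, and fix $\lambda\ge8/\varepsilon$. Take $i$ so large that $\|u_i\|\le\varepsilon/2$ and $\rho\le\|x_i\|\le2$. Put $e=x_i$ and $R=\|e\|$.

The operator $N'=\lambda(N-u_i)$ belongs to $\mathcal S_k$ and contains $(e,0)$. For $0\le\theta\le\theta_0$, let $(x,u)=(x(\theta),u(\theta))\in N'$ be the solution of
$$x+\cos\theta\,u=\sin\theta\,e.$$
Comparison with $(e,0)$ gives $\cos\theta\,\|u\|\le k(1-\sin\theta)R$. Hence $\|u\|\le2R\cos\theta\le4$. It follows that $x\in K_\varepsilon$, and so $\|x\|\ge\rho$.

By Lemma 2.1, the curve $(x,u)$ is Lipschitz continuous. At almost every $\theta$, its derivative $(\dot x,\dot u)$ exists and satisfies (i). Put $y=\cos\theta\,e+\sin\theta\,u$ and $Y=\|y\|^2$. Then
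$$\dot x+\cos\theta\,\dot u=y,\qquad \dot y=-x+\sin\theta\,\dot u,\qquad e=\sin\theta\,x+\cos\theta\,y.$$
The first identity and (2.1) give $2\cos\theta\,\langle\dot u,y\rangle\ge-(k-1)Y$. Taking squared norms in the third gives
$$-2\langle x,y\rangle\ge\cot\theta\,(Y-R^2)-\tan\theta\,(R^2-\rho^2).$$
By the second identity,
$$\dot Y\ge\bigl(\cot\theta-(k-1)\tan\theta\bigr)Y-R^2\cot\theta-(R^2-\rho^2)\tan\theta.$$
Now set
$$\Psi=\frac{Y}{\sin\theta\,\cos^{k-1}\theta}-R^2\cot\theta.$$
Using Bernoulli's inequality $\cos^{2-k}\theta\le1-\frac{2-k}2\sin^2\theta$, we obtain
$$\dot\Psi\ge R^2\,\frac{1-\cos^{2-k}\theta}{\sin^2\theta}-\frac{R^2-\rho^2}{\cos^k\theta}\ge\frac{(2-k)R^2}{2}-\frac{R^2-\rho^2}{\cos^2\theta}.$$
Expanding $Y$ at $\theta=0$ gives $\Psi(0+)=2\langle e,u(0)\rangle=-2\langle e,x(0)\rangle$. Since $\|y\|\le3R\cos\theta$, we also have $\Psi(\theta_0)\le9R^2\cot\theta_0$. Integration yields
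$$2\langle x_i,x(0)\rangle\ge\tfrac12(2-k)R^2\theta_0-(R^2-\rho^2)\tan\theta_0-9R^2\cot\theta_0.$$
Here $x(0)=J_\lambda(\lambda u_i)$ converges strongly to $J_\lambda0$ as $i\to\infty$. Let $i\to\infty$, $\lambda\to\infty$, $\rho\to1$ and $\theta_0\to\pi/2$, in this order. This proves (3.1). □

No finite computation shows that $\lambda$ is large enough in Lemma 3.2. The algorithm therefore revises its choices when a later test refutes them.

Fix an integer $l$ with $q^l\le1/4$. List $\mathbb N^l$ as $w_1,w_2,\dots$, in such a way that the entries of $w_i$ are at most $i$. For $w=(\lambda_1,\dots,\lambda_l)$ put $P_w=T_{\lambda_l}\circ\dots\circ T_{\lambda_1}$.

At iteration $n$, we test a point $z$ by computing a number $\tilde d$ with $|\tilde d-d_n(z)|\le2^{-n}$. We say that $z$ *passes level $c$* if $\tilde d\le c+2^{-n}$.

**Algorithm 3.1**

*Step 1.* Choose $z_0\in H$ and set $n=1$.

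*Step 2.* Let $\rho_n$ be the least positive integer such that $z_0$ passes level $\rho_n$. Put $z_{n,0}=z_0$.

*Step 3.* For $j=1,\dots,n$, find the least $i\le n$ such that $P_{w_i}z_{n,j-1}$ passes level $2^{-j}\rho_n$, and call this point $z_{n,j}$. If there is no such $i$, go to Step 4.

*Step 4.* Output a point $y_n$ within $2^{-n}$ of the last $z_{n,j}$ defined. Set $n:=n+1$ and return to Step 2.

**Remark 3.1** The points $z_{n,j}$ are finite compositions of Lipschitz maps applied to $z_0$, and only approximations of them are used. By Lemma 2.2(a), each iteration needs finitely many inexact evaluations of a single resolvent. The only information about $\eta$ that is used is the bound $k$. We make no claim about the rate of convergence.

**Theorem 3.1** *Let $A$ be strongly monotone and Lipschitz continuous. Let $\eta$ be $t$-strongly monotone and $\tau$-Lipschitz continuous, with $k=\tau/t<2$. Let $M$ be relative $(A,\eta)$-maximal monotone, and suppose that* (1.1) *has a solution. Then:*

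(a) *if Algorithm* 3.1 *is applied to $N=M\circ A^{-1}$, then $A^{-1}y_n$ converges strongly to a solution of* (1.1), *for every $z_0$;*

(b) *there is a retraction of $H$ onto the solution set that is Hölder continuous on bounded sets. In particular, the solution set is contractible.*

*Proof* By Lemma 2.2, $N\in\mathcal S_k$. Since $A$ is bi-Lipschitz, it suffices to prove both statements for the zeros of an operator $N\in\mathcal S_k$.

(a) Applying Lemma 3.2 $l$ times, we find for each $z$ some $w\in\mathbb N^l$ with $\varphi(P_wz)\le\varphi(z)/4$. By Lemma 3.1, $d(P_wz)\le d(z)/2$.

Let $\rho$ be the least positive integer with $d(z_0)\le\rho$. Put $z^0=z_0$. Let $z^j=P_wz^{j-1}$, where $w$ is the first element of the list for which $d(P_wz^{j-1})\le2^{-j}\rho$.

A point with $d(z)\le c$ passes level $c$ at every iteration. A point with $d(z)>c$ fails it at all late iterations. Hence $\rho_n=\rho$ for large $n$. By induction on $j$, we also have $z_{n,j}=z^j$ for all $n\ge n(j)$.

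The function $d_n$ is $2$-Lipschitz, and $\|T_\lambda z-z\|\le s\,d_n(z)$ for integers $\lambda\le n$. Therefore
$$\|P_{w_i}z-z\|\le C\,d_n(z)\qquad(i\le n),\qquad C=(1+2s)^l/2.$$
It follows that $\|z^{j+1}-z^j\|\le C2^{-j}\rho$. Thus $z^j$ converges to a point $z^*$ with $d(z^*)=0$, which is a zero of $N$.

Every accepted point satisfies $d_n(z_{n,j})\le2^{-j}\rho_n+2^{1-n}$. Consequently, for fixed $j$ and large $n$,
$$\|y_n-z^j\|\le C\bigl(2^{1-j}\rho+n2^{1-n}\bigr)+2^{-n}.$$
Letting $n\to\infty$ and then $j\to\infty$ gives $y_n\to z^*$.

(b) Let $Tz$ be the weak limit of $T_nz$ along a fixed free ultrafilter on $\mathbb N$. The map $T$ is $2$-Lipschitz and fixes each zero of $N$. Lemmas 3.1 and 3.2 give
$$\|Tz-z\|\le2s\,\varphi(z),\qquad\varphi(Tz)\le q\,\varphi(z).$$
So $T^n$ converges pointwise to a retraction $\Pi$ onto $N^{-1}(0)$. On each bounded set there is a constant $C'$ such that
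$$\|\Pi z-\Pi z'\|\le2^n\|z-z'\|+C'q^n\qquad\text{for all }n\ge0.$$
Optimizing $n$ gives Hölder continuity with exponent $\log(1/q)/\log(2/q)$. □

**Theorem 3.2** *For $i=1,\dots,m$, let $A_i,g_i:H_i\to H_i$ be strongly monotone and Lipschitz continuous. Let $\eta_i$ be $t_i$-strongly monotone and $\tau_i$-Lipschitz continuous, with $k=\max_i\tau_i/t_i<2$. Let $M_i$ be relative $(A_i,\eta_i)$-maximal monotone, and let $F_i:H_1\times\dots\times H_m\to H_i$ be Lipschitz continuous. Suppose that there are weights $\omega_i>0$ such that*
$$\sum_{i=1}^m\omega_i\bigl\langle F_i(x)-F_i(y),\ \eta_i\bigl(A_ig_i(x_i),A_ig_i(y_i)\bigr)\bigr\rangle\ge0\qquad\text{for all }x,y. \tag{3.2}$$
*If* (1.2) *has a solution, then its solution set is a retract of $H_1\times\dots\times H_m$. Moreover, Algorithm* 3.1 *yields a sequence that converges strongly to a solution. Each iteration uses finitely many evaluations of $F_i$, $A_i$, $g_i$ and $R^{A_i,\eta_i}_{M_i,\lambda}$, for one fixed $\lambda>0$.*

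*Proof* Give the product space the inner product $\sum_i\omega_it_i\langle\cdot,\cdot\rangle$. The kernel $\eta=(\eta_i/t_i)_i$ is then $1$-strongly monotone and $k$-Lipschitz continuous.

Use the bi-Lipschitz change of variables $p_i=A_ig_i(x_i)$. System (1.2) becomes $0\in B(p)+N_0(p)$, where $B$ is Lipschitz continuous and $N_0=\prod_iM_i\circ A_i^{-1}\in\mathcal S_k$. By (3.2), $N=B+N_0$ is $\eta$-monotone.

For small $\lambda$, the map $p\mapsto(I+\lambda N_0)^{-1}(z-\lambda B(p))$ is a contraction. So $I+\lambda N$ is onto, and its inverse can be computed to any accuracy from the listed maps. By Lemma 2.2(a), $N\in\mathcal S_k$. The proof of Theorem 3.1 now applies. □

**Remark 3.2** Condition (3.2) places no bound on the Lipschitz constants of the coupling, and it allows many solutions. It is of a different kind from the contraction condition in [8], and Theorem 3.2 does not cover the set-valued couplings treated there.

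**Remark 3.3** In finite dimensions no restriction on $k$ is needed for convergence. If $N$ has a zero, then $J_nz$ has a norm cluster point in $N^{-1}(0)$. Hence $d(J_nz)\le d(z)/2$ for some $n$. The proof of Theorem 3.1(a) then works with $s=l=1$, after a change of constants.

## 4 Solution sets at the threshold

The aim of this section is the following result.

**Theorem 4.1** *Let $H$ be a separable infinite-dimensional Hilbert space. Let $E\subset H$ be a closed subspace of infinite codimension, and let $S\subset E$ be closed. Then there are a bounded $2$-Lipschitz map $F:H\to H$ and a kernel $\eta$ with $t=1$, $\tau=2$ such that $F$ is relative $(I,\eta)$-maximal monotone and $F^{-1}(0)=S$.*

The construction has three parts. Lemma 4.1 gives a Lipschitz graph that avoids a thin tube around $E\setminus S$. Lemma 4.2 arranges copies of such graphs in an infinite product, with constraints whose common solutions are exactly the points of $S$. Finally, the operator enforces more and more of these constraints as the size of its value tends to zero.

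Enlarging $E$ if necessary, we may assume that it is infinite-dimensional. Let $E'$ be another separable infinite-dimensional Hilbert space. Put $D=E\oplus E'$, with points $\ell=(\xi,\zeta)$ and norm $|\cdot|$. Let $Z$ be the space of pairs $(\ell,f)\in D\times(D\oplus\mathbb R)$, with
$$\|(\ell,f)\|^2=\tfrac34|\ell|^2+\tfrac14|f|^2.$$
The map $\iota(\ell)=(\ell,(\ell,0))$ is a linear isometry of $D$ into $Z$. For $x\in Z$, let $\iota(\pi(x))$ be the orthogonal projection of $x$ onto $\iota(E)$, and let $h(x)$ be the distance from $x$ to $\iota(E)$.

**Lemma 4.1** *There is an absolute constant $\varepsilon\in(0,1/8]$ with the following property. Let $G\in C^3(E)$ satisfy $0\le G\le\varepsilon$, $\|\nabla^2G\|\le\varepsilon$ and $\|\nabla^3G\|\le\varepsilon$. Put $\Omega=\{(\xi,\zeta):|\zeta|^2<G(\xi)\}$. For each $\gamma\in[0,1/16]$ there is a $(3-2\gamma)$-Lipschitz map $\Phi^\gamma:D\to D\oplus\mathbb R$ such that $\Phi^\gamma(\ell)=(\ell,0)$ for $\ell\notin\Omega$, and*
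$$h(x)^2\ge(1-16\gamma)\,G(\pi(x))\qquad\text{for every }x=(\ell,\Phi^\gamma(\ell)). \tag{4.1}$$

*Proof* The letter $C$ denotes absolute constants. Since $G\ge0$, Taylor's formula gives
$$|\nabla G|^2\le2\varepsilon G. \tag{4.2}$$
So $\rho=\sqrt G$ is $\frac14$-Lipschitz. Where $G>0$, put
$$a=\nabla\rho,\qquad b=|a|^2\le\varepsilon/2,\qquad\beta=1+b/2.$$
We have $\rho\nabla a=\frac12\nabla^2G-a\otimes a$ and $\rho\nabla b=(\nabla^2G)a-2ba$. Differentiating the second identity once more, we obtain
$$\rho|\nabla\beta|\le C\varepsilon|a|,\qquad\rho^2\|\nabla^2\beta\|\le C\varepsilon. \tag{4.3}$$

On $\Omega$ define
$$U=\beta(\xi)\bigl(G(\xi)-|\zeta|^2\bigr),\qquad Q=U+\tfrac14|\nabla U|^2,\qquad \sigma=U/Q,$$
$$\Phi(\ell)=\bigl(\ell-\sigma\nabla U,\ 2\sigma\sqrt U\bigr).$$
Outside $\Omega$ put $\Phi(\ell)=(\ell,0)$. With $g=\sqrt U$ and $\mathbf n=(-\nabla g,1)$, the formula on $\Omega$ reads
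$$\Phi(\ell)=(\ell,0)+2g\,\mathbf n/|\mathbf n|^2.$$
Thus $|\Phi(\ell)-(\ell,0)|\le2\sqrt U$, and $\Phi$ is continuous on $D$.

Let $\mathcal R$ be the reflection in the hyperplane $\mathbf n^\perp$. The derivative of $\mathbf n\mapsto\mathbf n/|\mathbf n|^2$ is $\mathcal R/|\mathbf n|^2$. Hence, on $\Omega$,
$$\Phi'(\ell)v=\mathcal R\bigl((I-2\mathcal A)v,\,0\bigr),\qquad \mathcal A=\frac{g\nabla^2g}{|\mathbf n|^2}=\frac{2U\nabla^2U-\nabla U\otimes\nabla U}{4U+|\nabla U|^2}. \tag{4.4}$$

Fix $\ell=(\xi,\zeta)\in\Omega$. The construction commutes with dilations, which preserve (4.3) and the bound on $\nabla^2G$. For the next two estimates we may therefore assume $G(\xi)=1$. Put $\mu=|\zeta|$ and $\kappa=1-\mu^2$. Then
$$U=\beta\kappa,\qquad\nabla U=2\beta(\tilde a,-\zeta),\qquad\tilde a=a+\frac{\kappa\nabla\beta}{2\beta}.$$
With $\nu=|\tilde a|$, (4.3) gives
$$|\nu^2-b|\le C\varepsilon b,\qquad|\langle a,\tilde a\rangle-\nu^2|\le C\varepsilon\kappa b.$$
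Also $Q=\beta\kappa+\beta^2(\mu^2+\nu^2)\in[1,C]$, and so $\kappa=\sigma Q/\beta\le C\sigma$.

*The Lipschitz bound.* We show that $-I\le\mathcal A\le2I$. The upper bound follows from $\|\nabla^2U\|\le2+C\varepsilon$. For the lower bound, let $v=(v_1,v_2)\in E\oplus E'$, and put $X=|v_1|$, $Y=\nu|v_2|$. By (4.3) and the identity $2-2\beta=-b$,
$$\nabla^2U[v,v]+2|v|^2\ge(2-C\varepsilon)X^2-(1+C\varepsilon)Y^2.$$
By the Cauchy–Schwarz inequality in each component,
$$|\nabla U|^2|v|^2-\langle\nabla U,v\rangle^2\ge4\beta^2(\mu X-Y)^2.$$
Finally,
$$\kappa X^2+(\mu X-Y)^2=\kappa Y^2+(X-\mu Y)^2\ge\kappa Y^2.$$
These three relations give, for small $\varepsilon$,
$$\frac Q\beta\langle(\mathcal A+I)v,v\rangle\ge(1-C\varepsilon)\bigl[\kappa X^2+(\mu X-Y)^2\bigr]-\bigl(\tfrac12+C\varepsilon\bigr)\kappa Y^2\ge0.$$
By (4.4), $\|\Phi'\|\le3$ on $\Omega$. The map $\Phi$ is continuous, and it is an isometry on the complement of $\Omega$. Splitting a segment at its first and last points outside $\Omega$ shows that $\Phi$ is $3$-Lipschitz on $D$.

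*Avoidance of the tube.* Let $x=(\ell,\Phi(\ell))$. Its projection onto $\iota(D)$ is $\iota(\ell-\sigma\nabla U/4)$. Its squared distance from $\iota(D)$ is $\frac3{16}\sigma^2|\nabla U|^2+\sigma^2U$. Hence $\pi(x)=\xi-\sigma\beta\tilde a/2$, and
$$h(x)^2=\mu^2(1+\sigma\beta+\sigma^2\beta^2)+\tfrac34\sigma^2\beta^2\nu^2+\sigma^2U.$$
Taylor's formula gives
$$G(\pi(x))\le1-\sigma\beta\nu^2+C\varepsilon\sigma^2b.$$
Subtract, and use $\beta^2(\mu^2+\nu^2)=Q-U$, $U=\sigma Q$ and $\kappa=\sigma Q/\beta$. For small $\varepsilon$ the result is
$$h(x)^2-G(\pi(x))\ge\sigma^2\Bigl[Q\Bigl(1-\frac1\beta\Bigr)-\frac{\beta^2\nu^2}4-C\varepsilon b\Bigr]\ge\sigma^2b\Bigl(\frac14-C\varepsilon\Bigr)\ge0.$$
For $\ell\notin\Omega$ the inequality $h(x)^2\ge G(\pi(x))$ is immediate. This proves the lemma for $\gamma=0$.

*General $\gamma$.* Put $\Phi^\gamma(\ell)=(1-\gamma)\Phi(\ell)+\gamma(\ell,0)$. This map is $(3-2\gamma)$-Lipschitz. The point $x^\gamma=(\ell,\Phi^\gamma(\ell))$ lies within $2\gamma\rho(\xi)$ of $(\ell,\Phi(\ell))$ and within $2\rho(\xi)$ of $\iota(\ell)$. The second fact gives $\rho(\pi(x^\gamma))\ge\rho(\xi)/2$. Since $h-\rho\circ\pi$ is $2$-Lipschitz, the first fact then gives
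$$h(x^\gamma)\ge(1-8\gamma)\rho(\pi(x^\gamma)),$$
and (4.1) follows. □

We now build the product. Let $B_1,B_2,\dots$ list the open balls of $E$ with rational radii and centers in a countable dense set, each ball occurring infinitely often. If $B_i$ has center $c_i$ and radius $\varrho_i$, let $\psi_i$ be a positive multiple of $(\varrho_i^2-|\xi-c_i|^2)_+^4$. Choose the multiple so that $\psi_i$, $\|\nabla^2\psi_i\|$ and $\|\nabla^3\psi_i\|$ are at most $2^{-i}\varepsilon$. For $\chi\in\{0,1\}^{\mathbb N}$ put
$$S_\chi=E\setminus\bigcup_{\chi_i=1}B_i,\qquad G^{(j)}=\sum_{i\le j}\chi_i\psi_i.$$
Every closed subset of $E$ is of the form $S_\chi$.

Let $n_0$ be a large absolute constant. For $j\ge n_0$ put
$$\sigma_j=j^{-1/6},\qquad\gamma_j=j^{-1/5},\qquad\delta_j=j^{-1/2},\qquad e_j=\sigma_j+16\gamma_j,$$
and for $j>n$ put $p_{nj}=(n+1)/(j(j+1))$. Then $\sum_{j>n}p_{nj}=1$, and $\sum_{j>n}p_{nj}\sigma_j=(6/7+o(1))\sigma_n$. We can therefore choose $n_0$ so that, for all $n\ge n_0$,
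$$e_n\le1,\qquad35\delta_n\le\gamma_{n^2},\qquad(1+\varepsilon)\Bigl(\sum_{n<j\le n^2}p_{nj}e_j+\sum_{j>n^2}p_{nj}\Bigr)\le\sigma_n. \tag{4.5}$$
Let $\Omega_j$ and $\Phi_j$ be given by Lemma 4.1 for $G=(1-\sigma_j)G^{(j)}$ and $\gamma=\gamma_j$.

Let $\mathcal H$ be the Hilbert space of sequences $x=(x_j)_{j\ge n_0}$, where $x_j=(\ell_j,f_j)\in Z$, with
$$\|x\|^2=\sum_j\frac{n_0}{j(j+1)}\|x_j\|^2.$$
The constant sequences $(\iota(\xi))_j$, $\xi\in E$, form an isometric copy of $E$ of infinite codimension. So we may identify $(\mathcal H,E)$ with $(H,E)$.

Give the space of tails $x_{>n}=(x_j)_{j>n}$ the squared norm $\sum_{j>n}p_{nj}\|x_j\|^2$. We choose a linear isometry $I_n$ of this space into $D$ as follows. Write $E'=\bigoplus_{i\ge1}E^{(i)}$, with infinite-dimensional summands. The space of tails is the orthogonal sum of:

* the constant tails with value in $\iota(E)$;
* the spaces $\mathcal T^{(i)}$ of tails with values in $\iota(E^{(i)})$, for $i\ge1$;
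* a remaining space $\mathcal T^{(0)}$.

Let $I_n$ send the constant tail $\iota(\xi)$ to $\xi$. For each $i\ge0$, let it map $\mathcal T^{(i)}$ isometrically into $E^{(i+1)}$.

**Lemma 4.2**

(a) *If $f_j=\Phi_j(\ell_j)$ for $n<j\le n^2$, then $I_nx_{>n}\notin\Omega_n$.*

(b) *The equations $\ell_j=I_jx_{>j}$ and $f_j=\Phi_j(\ell_j)$ hold for all $j\ge n_0$ if and only if $x\in S_\chi$.*

*Proof* (a) Write $I_nx_{>n}=(\xi,\zeta)$, $G=G^{(n)}$ and $v_j=\pi(x_j)-\xi$. Then
$$\sum_jp_{nj}v_j=0,\qquad|\zeta|^2=\sum_jp_{nj}\bigl(h(x_j)^2+|v_j|^2\bigr).$$
Put $e'_j=e_j$ for $j\le n^2$, and $e'_j=1$ otherwise. Put $\bar e=\sum_jp_{nj}e'_j$. Since $G^{(j)}\ge G$, (4.1) gives
$$h(x_j)^2\ge(1-e_j')G(\xi+v_j)\ge(1-e_j')\bigl(G(\xi)+\langle\nabla G(\xi),v_j\rangle\bigr)-\tfrac\varepsilon2|v_j|^2.$$
By (4.2), $e_j'|\nabla G(\xi)||v_j|\le\varepsilon e_j'G(\xi)+\frac12|v_j|^2$. Summing over $j$ and using (4.5), we get
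$$|\zeta|^2\ge\bigl(1-(1+\varepsilon)\bar e\bigr)G(\xi)\ge(1-\sigma_n)G(\xi).$$

(b) Points of $S_\chi$ clearly satisfy the equations. Conversely, suppose that $x$ satisfies them. By (a), $\ell_j\notin\Omega_j$, and so $x_j=\iota(I_jx_{>j})$ for all $j$.

In particular, each $\pi(x_j)$ is the weighted mean of the later ones. The weighted means of the tails are therefore all equal, so $\pi(x_j)=\xi$ does not depend on $j$.

Subtract the constant sequence $\iota(\xi)$. The difference satisfies the same linear equations and takes values in $\iota(E')$. Hence its tails have no component in $\mathcal T^{(0)}$. If all its tails have no component in $\mathcal T^{(i)}$, the equations show that they have none in $\mathcal T^{(i+1)}$. So the difference is zero. Finally, $(\xi,0)\notin\Omega_j$ for all $j$ means that $\xi\in S_\chi$. □

Next we turn these equations into an operator. The space $\mathcal H$ is the orthogonal sum of *blocks* $X_j$ and $Y_j$, which carry the coordinates $\ell_j$ and $f_j$. Each block $b$ has the norm induced by $\mathcal H$. It also has a *target* $c_b(x)\in b$ and a *rank*:

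* $X_j$ has target $I_jx_{>j}$ and rank $j$;
* $Y_j$ has target $\Phi_j(\ell_j)$, and its rank is the least $n\ge n_0$ with $j\le n^2$.

Let $\mathcal H_n$ be the subspace of sequences that vanish for $j<n$, and let $\mathcal P_n$ be the orthogonal projection onto it. Define $L_n:\mathcal H\to\mathcal H$ by $(L_nx)_n=\iota(I_nx_{>n})$, the other coordinates being zero. Then $\|L_nx\|=\delta_n\|\mathcal P_{n+1}x\|$ and $L_n^2=0$. Put
$$W_n=(I+L_{n_0})\cdots(I+L_{n-1}),\qquad W_{n_0}=I.$$
On $\mathcal H_n$, the operator $W_n$ fills in the earlier coordinates by the rule $x_j=\iota(I_jx_{>j})$. It multiplies all norms on $\mathcal H_n$ by the same factor $\omega_n=\sqrt{n/n_0}$.

Put $r_{n_0}=1$, and choose $r_{n+1}\le r_n/2$ successively, so small that
$$\log(r_n/r_{n+1})\ge8^n,\qquad2^{n+1}r_{n+1}<8^{-n}(r_n-r_{n+1}). \tag{4.6}$$
We call $[r_{n+1},r_n]$ *stage $n$*. For $r$ in stage $n$, set
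$$\theta(r)=\frac{\log(r_n/r)}{\log(r_n/r_{n+1})},\qquad V_r=(I+\theta(r)L_n^*)W_n^*.$$
The definitions of $V_r$ agree at common endpoints of stages. In stage $n$ we have $\|V_r\|\le2^n$ and $\|V_r^{-1}\|\le2^n$. For a block $b$ of rank $n$, put
$$\alpha_b(r)=8^{-n}\bigl(r_n-\max\{r,r_{n+1}\}\bigr)_+.$$
Let $\operatorname{Sgn}$ denote the subdifferential of the norm of a block. Define $\Gamma_r$ as the set of pairs $(x,u)$ with $\|u\|\le r$ such that $v=V_ru$ satisfies
$$v_b\in\alpha_b(r)\operatorname{Sgn}\bigl(x_b-c_b(x)\bigr)\qquad\text{for every block }b. \tag{4.7}$$

In stage $n$, condition (4.7) says $v_b=0$ for blocks of rank greater than $n$. For blocks of rank less than $n$, (4.6) and $\|u\|\le r$ give $\|v_b\|<\alpha_b(r)$. For these blocks, (4.7) says $x_b=c_b(x)$. By Lemma 4.2(a), it follows that
$$x=W_n\mathcal P_nx\qquad\text{for }(x,u)\in\Gamma_r. \tag{4.8}$$

**Lemma 4.3** *Let $r$ lie in stage $n$.*

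(a) *Any two pairs in $\Gamma_r$ satisfy $\langle\Delta x,\Delta u\rangle\ge-(\sqrt3/2-2\delta_n)\|\Delta x\|\|\Delta u\|$.*

(b) *If $0<r'\le r$ and $(x,u')\in\Gamma_{r'}$, there is $u$ with $(x,u)\in\Gamma_r$ and $\|u-u'\|\le\delta_n(r-r')$.*

(c) *Given $z\in\mathcal H$ and $\lambda>0$, there is a continuous curve $(x^n(r),u^n(r))$ on stage $n$ with the following property. The equation $x+\lambda u=z$ has a solution in $\Gamma_r$ if and only if $\|u^n(r)\|\le r$, and this solution is then $(x^n(r),u^n(r))$.*

*Proof* (a) First consider two pairs $(x,v),(x',v')\in\mathcal H_n\times\mathcal H_n$ that satisfy (4.7) for the blocks contained in $\mathcal H_n$. Since $\operatorname{Sgn}$ is monotone,
$$\langle\Delta x_b,\Delta v_b\rangle\ge-\|\Delta c_b\|\|\Delta v_b\|.$$
Among the blocks $X_j$, only $X_n$ contributes to $\langle\Delta x,\Delta v\rangle$. Its contribution is at least $-\delta_n\|\Delta x\|\|\Delta v\|$.

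Among the blocks $Y_j$, only those with $j\le n^2$ contribute. In the induced norms, their targets are $\Lambda$-Lipschitz functions of $\ell_j$, where $\Lambda=(3-2\gamma_{n^2})/\sqrt3$. Let $\Delta x_X$ and $\Delta x_Y$ be the components of $\Delta x$ in $\bigoplus X_j$ and $\bigoplus Y_j$. The total contribution of the blocks $Y_j$ is at least
$$-\min\{\Lambda\|\Delta x_X\|,\|\Delta x_Y\|\}\,\|\Delta v\|\ge-\frac{\Lambda}{\sqrt{1+\Lambda^2}}\|\Delta x\|\|\Delta v\|.$$
The function $\Lambda/\sqrt{1+\Lambda^2}$ has derivative at least $1/8$ on $[0,\sqrt3]$. Its value is therefore at most $\sqrt3/2-\gamma_{n^2}/7$. By (4.5),
$$\langle\Delta x,\Delta v\rangle\ge-(\sqrt3/2-4\delta_n)\|\Delta x\|\|\Delta v\|. \tag{4.9}$$

Now take two pairs in $\Gamma_r$. Put $\bar x=\mathcal P_nx$, $\bar u=\mathcal P_nW_n^*u$ and $\bar v=\mathcal P_nV_ru=(I+\theta(r)L_n^*)\bar u$. By (4.8),
$$\langle\Delta x,\Delta u\rangle=\langle\Delta\bar x,\Delta\bar u\rangle,\qquad\|\Delta x\|=\omega_n\|\Delta\bar x\|,\qquad\|\Delta\bar u\|\le\omega_n\|\Delta u\|.$$
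Since $\|\Delta\bar v-\Delta\bar u\|\le\delta_n\|\Delta\bar u\|$, applying (4.9) to the pairs $(\bar x,\bar v)$ gives (a).

(b) Suppose first that $r'<r$ also lies in stage $n$, and put $v'=V_{r'}u'$. Define $v$ by multiplying $v_b'$ by $\alpha_b(r)/\alpha_b(r')$ on the blocks of rank $n$, and leaving the other blocks unchanged. Then $(x,v)$ satisfies (4.7) at $r$. There are at most $n^2+1$ blocks of rank $n$, so
$$\|v-v'\|\le(n+1)8^{-n}(r-r').$$
By (4.6), we also have $r'|\theta(r)-\theta(r')|\le8^{-n}(r-r')$. Thus $u=V_r^{-1}v$ satisfies
$$\|u-u'\|\le2^n\bigl(\|v-v'\|+\|V_r-V_{r'}\|\,r'\bigr)\le2^n(n+1+2^n)8^{-n}(r-r')\le\delta_n(r-r').$$
In particular, $\|u\|\le r$. For general $r'$, apply this successively in the intervening stages, and use that $\delta_n$ decreases.

(c) Put $\bar\lambda=\lambda/\omega_n^2$ and $\bar z=\mathcal P_nW_n^*z/\omega_n^2$. For $p\in\mathcal H_n$, consider the equation $\bar x+\bar\lambda\bar v=p$, with (4.7) imposed on the blocks of $\mathcal H_n$. It is equivalent to
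$$\bar x_b=p_b-\operatorname{proj}_b\bigl(p_b-c_b(\bar x)\bigr),$$
where $\operatorname{proj}_b$ is the projection onto the ball of radius $\bar\lambda\alpha_b(r)$ in $b$.

These equations determine the blocks in the order $X_j$ for $j>n$, then $Y_j$ for $j>n$, then $X_n$, then $Y_n$. Only finitely many radii are nonzero. The solution $\bar x=\mathcal J_r(p)$ is continuous in $r$. By (4.9) and Lemma 2.1, it is $2$-Lipschitz in $p$. Hence the equation
$$\bar x=\mathcal J_r\bigl(\bar z+\theta(r)L_n^*(\bar z-\bar x)\bigr) \tag{4.10}$$
has a unique solution, by the contraction principle, and this solution is continuous in $r$. Put $x^n(r)=W_n\bar x$ and $u^n(r)=(z-x^n(r))/\lambda$.

If $x=W_n\bar x$ and $x+\lambda u=z$, then $\bar x+\bar\lambda\bar u=\bar z$. For such pairs, (4.10) is exactly (4.7) on the blocks of $\mathcal H_n$. By (4.8), any solution in $\Gamma_r$ must therefore be $(x^n(r),u^n(r))$.

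Conversely, suppose $\|u^n(r)\|\le r$. Then $\|v_b\|<\alpha_b(r)$ on all blocks of rank less than $n$. It remains to check that $x_b=c_b(x)$ on the blocks with index $j<n$. For $X_j$ this holds by the definition of $W_n$. For $n\le j\le(n-1)^2$, condition (4.7) already gives $f_j=\Phi_j(\ell_j)$. Now apply Lemma 4.2(a) for $j=n-1,n-2,\dots,n_0$ in turn. Each time it gives $\ell_j\notin\Omega_j$, and hence $f_j=(\ell_j,0)=\Phi_j(\ell_j)$. □

*Proof of Theorem 4.1* Choose $\chi$ with $S_\chi=S$, and define
$$M_\chi=\bigl\{(x,u):0<\|u\|\le1,\ (x,u)\in\Gamma_{\|u\|}\bigr\}\cup\bigl(S_\chi\times\{0\}\bigr).$$
We show that $M_\chi\in\mathcal S_2$.

Take two pairs in $M_\chi$ with $r=\|u\|\ge\|u'\|$. We may assume $r>0$; let $r$ lie in stage $n$. There is $\tilde u$ with
$$(x',\tilde u)\in\Gamma_r,\qquad\|\tilde u-u'\|\le\delta_n\|\Delta u\|.$$
For $u'\ne0$ this follows from Lemma 4.3(b). For $u'=0$ take $\tilde u=0$ and use Lemma 4.2(b). By Lemma 4.3(a),
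$$\langle\Delta x,\Delta u\rangle\ge-\bigl[(\sqrt3/2-2\delta_n)(1+\delta_n)+\delta_n\bigr]\|\Delta x\|\|\Delta u\|\ge-\tfrac{\sqrt3}2\|\Delta x\|\|\Delta u\|.$$
This is condition (i) of Lemma 2.1 for $k=2$.

Next fix $z$ and $\lambda>0$. Since $(z,0)\in\Gamma_1$, we have $u^{n_0}(r_{n_0})=0$. Suppose that $\|u^n(r_n)\|<r_n$. By continuity, there are two possibilities.

* We have $\|u^n(r)\|=r$ for some $r$ in stage $n$. Then $z\in(I+\lambda M_\chi)(\mathcal H)$.
* We have $\|u^n(r_{n+1})\|<r_{n+1}$. Then $u^{n+1}(r_{n+1})=u^n(r_{n+1})$, by Lemma 4.3(c), and we pass to the next stage.

If the first possibility never occurs, then $x^n(r_n)\to z$. Each equation $x_b=c_b(x)$ holds for all late terms of this sequence, and hence for $z$. By Lemma 4.2(b), $z\in S_\chi$, so $z\in z+\lambda M_\chi(z)$. Thus $M_\chi\in\mathcal S_2$.

Finally, let
$$F_\chi=I-(I+M_\chi)^{-1}=\{(x+u,u):(x,u)\in M_\chi\}.$$
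This map is $2$-Lipschitz and bounded by $1$, and its zero set is $S_\chi$. Condition (iii) of Lemma 2.1 passes from $M_\chi$ to $F_\chi$. Also, $I+\lambda F_\chi$ has the same range as $I+(1+\lambda)M_\chi$. So $F_\chi\in\mathcal S_2$, and Lemma 2.2(b) supplies a kernel $\eta_\chi$ with $t=1$ and $\tau=2$. □

**Remark 4.1** In stage $n$, the set $\Gamma_r$ depends only on $\chi_1,\dots,\chi_{n^2}$. Hence, for fixed $z$ and $\mu>0$, the pair $(x,u)\in M_\chi$ with $x+\mu u=z$ is a locally constant function of $\chi$ on the open set $\{\chi:z\notin S_\chi\}$. On the complementary closed set it equals $(z,0)$.

## 5 Nonexistence of convergent methods

**Definition 5.1** A *deterministic method* for the equation $F(x)=0$ proceeds in steps. At step $n$ it requests one exact value of the form $F(z)$, $(I+\lambda F)^{-1}z$ or $\eta(z,z')$. It then outputs a point $y_n\in H$. The request and the output are arbitrary functions of the answers already received. In a *randomized method*, they are jointly measurable functions of those answers and of a random seed.

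We assume neither continuity nor computability, and the iterates need not lie in any prescribed span. Deterministic methods need not even be measurable. The kernel is part of the problem and is accessed by evaluations. Algorithm 3.1 with $A=I$ is a deterministic method, if we repeat its latest output between iterations.

**Theorem 5.1** *Let $H$ be a separable infinite-dimensional Hilbert space. For every deterministic method there are a kernel $\eta$ with $t=1$, $\tau=2$, and a bounded $2$-Lipschitz relative $(I,\eta)$-maximal monotone map $F:H\to H$, such that:*

(i) *$F$ has exactly one zero $x^*$, and $\|x^*\|=1$;*

(ii) *the outputs $y_n$ do not converge weakly to $x^*$.*

*For every randomized method there is such a pair $(F,\eta)$ for which* (i) *holds and* (ii) *holds with probability one.*

*Proof* We use the family $(F_\chi,\eta_\chi)$ of Section 4, and two standard facts.

* Every Borel subset of $\{0,1\}^{\mathbb N}$ is the image of a closed subset of $\mathbb N^{\mathbb N}$ under a continuous injection [19, Theorem 13.7].
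* For no countable ordinal $\alpha$ are all Borel subsets of $\{0,1\}^{\mathbb N}$ of class $\boldsymbol\Sigma^0_\alpha$ [19, Theorem 22.4].

*Step 1. The set of problems on which a method succeeds is Borel.* Each answer is determined by one or two pairs $(x,u)\in M_\chi$ that solve equations $x+\mu u=z$ with $\mu\ge1$. By Remark 4.1, a fixed request has countably many possible answers, and each occurs on a Borel set of $\chi$.

Consider a deterministic method. By induction, its first $n$ answers are constant on each part of a countable Borel partition of $\{0,1\}^{\mathbb N}$. So $y_n$ is a Borel function of $\chi$. In a separable Hilbert space, weak convergence of a sequence is a Borel condition, and the weak limit is a Borel function of the sequence. The set $\{(\chi,x):x\in S_\chi\}$ is closed. Therefore
$$\mathcal C=\{\chi:y_n\text{ converges weakly to a point of }S_\chi\}$$
is Borel.

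For a randomized method, let $\mathcal C$ be the set of $\chi$ for which this event has positive probability. The pair $(x,u)$ above is Borel in $\chi$ and continuous in $(z,\mu)$, so it is jointly Borel. The event is thus jointly measurable in $\chi$ and the seed. By Fubini's theorem, $\mathcal C$ is again Borel.

In both cases, $\chi\notin\mathcal C$ when $S_\chi=\emptyset$. Suppose that the theorem is false. Then $\chi\in\mathcal C$ whenever $S_\chi$ consists of one unit vector.

*Step 2. Every Borel set is a continuous preimage of $\mathcal C$.* Index an orthonormal family $(\mathbf e_w)$ in $E$ by the nonempty finite sequences $w$ of positive integers. For $\mathbf a\in\mathbb N^{\mathbb N}$ put
$$\Theta(\mathbf a)=\sum_{i\ge1}2^{-i/2}\mathbf e_{\mathbf a|i},$$
where $\mathbf a|i$ is the initial segment of length $i$. If $\mathbf a$ and $\mathbf a'$ first differ at place $i$, then $\|\Theta(\mathbf a)-\Theta(\mathbf a')\|^2=2^{2-i}$. So $\Theta$ is a homeomorphism onto a closed subset of the unit sphere of $E$.

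Let $\mathcal B\subset\{0,1\}^{\mathbb N}$ be Borel. Choose a closed set $\mathcal D\subset\mathbb N^{\mathbb N}$ and a continuous bijection $g:\mathcal D\to\mathcal B$. The set
$$\mathcal K=\{(g(\mathbf a),\Theta(\mathbf a)):\mathbf a\in\mathcal D\}$$
is closed in $\{0,1\}^{\mathbb N}\times E$. Its section $\mathcal K_\beta$ consists of one unit vector if $\beta\in\mathcal B$, and is empty otherwise.

Let $[\beta|i]$ be the set of binary sequences that share the first $i$ digits of $\beta$. Define $\chi_i(\beta)=1$ if $[\beta|i]\times B_i$ is disjoint from $\mathcal K$, and $\chi_i(\beta)=0$ otherwise. The map $\beta\mapsto\chi(\beta)$ is continuous. Since $\mathcal K$ is closed and each ball occurs infinitely often in the list, $S_{\chi(\beta)}=\mathcal K_\beta$. Hence
$$\beta\in\mathcal B\iff\chi(\beta)\in\mathcal C.$$

The Borel set $\mathcal C$ belongs to some class $\boldsymbol\Sigma^0_\alpha$, and this class is closed under continuous preimages. It would therefore contain every Borel subset of $\{0,1\}^{\mathbb N}$. This is a contradiction. □

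**Remark 5.1** A $2$-Lipschitz kernel is also $\tau$-Lipschitz for every $\tau\ge2$. Combining Theorems 3.1 and 5.1, we obtain the following criterion for a separable infinite-dimensional Hilbert space, $A=I$ and $k\ge1$. A single deterministic method based on evaluations converges for all solvable relative $(A,\eta)$-maximal monotone inclusions with $\tau/t\le k$ if and only if $k<2$. The criterion is the same for weak and for strong convergence. By Theorems 3.1 and 4.1, it is also the criterion for all nonempty solution sets in the class to be connected.
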